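# Semi-Random Matrix Sensing in One Pass with Almost Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex methods for recovering a $d\times d$ matrix of rank $r$ are attractive because they store $O(dr)$ numbers and use the sensing matrices only through matrix-vector products. They can fail in the semi-random model, where an adversary adds arbitrary measurements that are consistent with the ground truth. The robust algorithm of Gao and Cheng [GC23] gives up both advantages: it repeatedly decomposes dense matrices and needs random access to its input.

We show that robustness is compatible with both. Suppose the matrix is measured by a sequence of $rd^{1+o(1)}$ independent Gaussian matrices. An adversary who knows the whole sequence, but not the algorithm's coins, inserts polynomially many consistent measurements at any positions. With high probability we recover the matrix to inverse-polynomial relative error in **one pass**, storing $rd^{1+o(1)}$ real numbers and computing $rd^{o(1)}$ matrix-vector products per measurement. The memory and the number of Gaussian measurements are optimal up to a factor $d^{o(1)}$.

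If the adversary may also reorder the Gaussian measurements, $d^{o(1)}$ passes suffice. For polynomially bounded sensing matrices satisfying the weighted restricted isometry property of order $O(r)$ with constant distortion, $rd^{o(1)}$ passes suffice. The main ingredient is a recursive filter in which each random sketch controls only one update of the object it sketches.

## 1 Introduction

In matrix sensing, we observe $b_i=\langle A_i,X^*\rangle$ for $i=1,\dots,n$ and want to recover a matrix $X^*\in\mathbb R^{d_1\times d_2}$ of rank at most $r$. Let $d=\max(d_1,d_2)$. The convex approach [RFP10] solves

$$\min_X\|X\|_*\quad\text{subject to}\quad\langle A_i,X\rangle=b_i\ \text{ for all } i.\tag{1}$$

The non-convex approach runs a gradient method on

$$\min_{U\in\mathbb R^{d_1\times r},\,V\in\mathbb R^{d_2\times r}}\ \sum_i\big(\langle A_i,UV^\top\rangle-b_i\big)^2.\tag{2}$$

Both succeed under a suitable Restricted Isometry Property (**RIP**) [RFP10, BNS16]. The reason to prefer (2) is its size. A stochastic gradient step needs $O(dr)$ memory and $O(r)$ matrix-vector products with one $A_i$, which can then be forgotten.

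Gao and Cheng [GC23] introduced the **semi-random** version of the problem, in which an adversary mixes arbitrary consistent measurements with RIP ones. Extra constraints cannot hurt (1), but they can create bad local minima in (2). Gao and Cheng gave a descent method that reweights the measurements in every iteration. For a hidden Gaussian design it takes time $\widetilde O(nd^{\omega+1}r\log(1/\epsilon))$, where $\omega$ is the matrix multiplication exponent. It stores dense $d_1\times d_2$ matrices and a weight for each measurement, so it has none of the economy that motivated (2).

This leaves a basic question: *can an algorithm withstand the semi-random adversary with the resources of stochastic gradient descent on the factors?*

### 1.1 Our Contributions

We answer this question positively, up to subpolynomial factors.

- **Almost optimal memory.** Our algorithm stores little more than its output. To our knowledge, it is the first semi-random matrix sensing algorithm with this property.
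- **One pass.** The adversary may know all the good measurements in advance, and may outnumber them by any factor. The algorithm is never told how many good measurements have arrived.
- **Input-sparsity time.** Sensing matrices are accessed only through matrix-vector products, so sparse or structured matrices are correspondingly cheap.

Suppose we are given $r$ and a bound $R_0\ge\|X^*\|_F$. For $0<\epsilon\le R_0$, let $T=\lceil\log_2(2R_0/\epsilon)\rceil$. In the next two theorems we assume $T\le\operatorname{poly}(d)$. We write $d^{o(1)}$ for $\exp(O(\sqrt{\log d\log\log d}))$, and $\widehat O(\cdot)$ hides factors of $d^{o(1)}$ and $\operatorname{polylog}(n)$. Memory is counted in real numbers and arithmetic is exact. The input must be independent of the algorithm's coins.

**Theorem 1.1 (One-Pass Semi-Random Matrix Sensing).** *There is $m=rd^{1+o(1)}T$ for which the following holds. Draw a sequence of $m$ matrices with i.i.d. standard Gaussian entries. An adversary who sees this sequence and $X^*$ inserts arbitrary sensing matrices at arbitrary positions, giving a stream of length $n$. Suppose $|b_i-\langle A_i,X^*\rangle|\le\epsilon/300$ for all $i$.*

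*A one-pass algorithm outputs, with high probability, a matrix $X$ of rank at most $r$ with $\|X-X^*\|_F\le\epsilon$. It uses $\widehat O(drT)$ memory. For each measurement it performs $\widehat O(rT)$ matrix-vector products with $A_i$ or $A_i^\top$, and $\widehat O(dr^2T)$ other operations.*

*The same holds with random real Pauli matrices in place of Gaussian ones, if $d_1=d_2$ is a power of two and $r\le d/\log^8d$.*

The total time is $\widehat O\big(rT\sum_i\operatorname{nnz}(A_i)+ndr^2T\big)$. For dense matrices and polynomial $n$, this improves on [GC23] by a factor $d^{\omega-1-o(1)}$, while using $d^{o(1)}T$ times as many Gaussian measurements. For constant rank and matrices with $\Theta(d)$ nonzero entries, such as Pauli matrices, it is $\widehat O(ndT)$. Rank-$r$ matrices have $\Omega(dr)$ degrees of freedom, so the memory and $m$ are optimal up to a factor $\widehat O(T)$.

Theorem 1.1 also covers a uniformly random shuffle of the final list, because the Gaussian matrices then still arrive as an i.i.d. sequence. For an adversarial shuffle we use more passes.

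**Theorem 1.2 (Arbitrary Order).** *Suppose exact measurements are listed in an arbitrary order. The recovery guarantee, memory bound and cost per measurement read of Theorem 1.1 hold in each of the following cases.*

1. *The list contains a hidden set of $\Theta(dr\log^2(2r))$ independent Gaussian matrices, and we make $d^{o(1)}T$ passes.*
2. *The list satisfies $(r',L,\rho)$-wRIP (Definition 2.2) with known $L=O(1)$ and $\rho\le\operatorname{poly}(d)$, where $r'$ is a sufficiently large multiple of $L^2r$, and we make $rd^{o(1)}T$ passes.*

Both theorems follow from Theorem 3.1, which assumes only a deterministic condition on the stream.

### 1.2 Overview of Our Techniques

We use the notion of a good step from [KLL+23, GC23]. Let $V$ be the current error, scaled to have Frobenius norm about one. Dividing $A_i$ by its residual gives a matrix $M_i$ with $\langle M_i,V\rangle\approx1$. We seek a convex combination $G$ of the $M_i$ and a matrix $S$ of small Frobenius norm with $\|G-S\|_2\lesssim1/\sqrt r$. Then $S$ is a descent direction. For Gaussian measurements $\|M_i\|_2\approx\sqrt d$, so we expect to average about $dr$ selected matrices.

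**The feedback problem.** A spectral potential can guide the selection: accept $M_i$ if it has a small inner product with the gradient of the potential. This gradient is dense, so we can only keep a random sketch of it. But once the sketch affects a decision, the next gradient depends on the sketch, and the concentration bounds no longer apply. A new sketch for every accepted matrix would require $dr$ sketches, all maintained from the start of the stream.

**A recursive filter.** We ask each potential to do much less. A call at level $\ell$ averages the outputs of only $J=d^{o(1)}$ calls at level $\ell-1$, and reduces the spectral norm by a factor of about $\sqrt{J/\log d}$. It can afford an independent sketch for each of its $J$ rounds. It cannot accept or reject a child's output as a whole, since that output mixes good and bad measurements. Instead, it tests each *individual* measurement before the child sees it. After $H\approx\sqrt{\log d/\log\log d}$ levels we reach the target norm, having lost $(\log d)^{O(H)}=d^{o(1)}$.

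**Sketching and correcting.** Our potential is built from the coefficients of an ordered matrix polynomial, so its sketches can be updated without revisiting the past. Adversarial matrices may have very noisy sketched scores, and we reject them by an empirical variance test. A bias in a few directions may be the signal itself and cannot be filtered out. We subtract it using explicit low-rank corrections, whose accumulated average is $S$.

**Counting rejected measurements.** The adversary can steer the tests against good measurements that have not yet arrived. We therefore bound the loss in each round using an isometry inequality that holds for all test matrices at once. Low levels change their tests often, but they use loose thresholds. These effects balance up to a logarithmic factor per level.

**An unknown clock.** A slow oracle may mean that the error is small, or that few good measurements have arrived. We run all accuracy scales in parallel, with a reset rule that never increases a stage's error once the preceding stage is accurate.

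### 1.3 Related Work

**Semi-random recovery:** The semi-random model originates in [BS95]. Reweighting algorithms are known for matrix completion [CG18, KLL+24], sparse recovery [KLL+23] and matrix sensing [GC23]. The wRIP condition and the progress and decomposition guarantees come from the last two papers. Our oracle construction and its streaming analysis are different.

**Low-memory matrix recovery:** Lin and Ye [LY16] give a one-pass algorithm with $O(dr)$ memory that uses $O(r^3d\log(1/\epsilon))$ Gaussian rank-one measurements, with no adversary. The sketched conditional gradient method of [YUTC17] solves convex formulations without storing a dense iterate. It keeps one number per measurement and revisits all measurements in every iteration.

**Sketched spectral potentials:** Sketches of matrix multiplicative weights [AK07, CDST19] require products with the sum of all past matrices. Oja's algorithm with a random step size was recently shown to have nearly optimal regret in linear memory for oblivious gains [OPCA26]. In our problem the gains are selected by the sketches themselves, so they are not oblivious. Controlling a sum through ordered products is not our idea: Lemma 5.2 adapts the complex interpolation argument behind the multivariate Golden–Thompson inequality [SBT17].

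**Streaming techniques:** Discarding a sketch after one use is the sketch-switching idea of [BJWY20]. Hierarchical width reduction appears in low-memory prediction with experts [PZ23]. Compactly stored filters appear in streaming robust statistics [DKPP22], where the outliers form a small fraction of the input.

## 2 Preliminaries

### 2.1 Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $X_{(k)}$ for a best rank-$k$ approximation of $X$. Low-rank matrices are stored in factored form. For numbers $x_1,\dots,x_q$, let $\operatorname{rms}_a x_a=(\frac1q\sum_ax_a^2)^{1/2}$.

Let $D=d_1+d_2$. The dilation of $N\in\mathbb R^{d_1\times d_2}$ is $\widehat N=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$, and its largest eigenvalue is $\|N\|_2$. For $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, let $x\diamond y=x_1y_2^\top+y_1x_2^\top$. Then

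$$x^\top\widehat Ny=\langle N,x\diamond y\rangle,\qquad\|x\diamond y\|_*\le\|x\|_2\|y\|_2.\tag{3}$$

A *real Pauli matrix* is $\sqrt d$ times a tensor product of $\log_2d$ matrices from $\{I,\sigma_x,\sigma_z,\sigma_x\sigma_z\}$.

### 2.2 Definitions

**Definition 2.1 (Measurement Stream).** The pairs $(A_i,b_i)$ are fixed in advance and presented in order. At time $i$ the algorithm may read $b_i$ and multiply $A_i$ or $A_i^\top$ by vectors of its choice. It knows an upper bound $n$ on the length of the stream.

**Definition 2.2 (RIP and wRIP).** A list of matrices satisfies $(k,L,\rho)$-**wRIP** if $\|A_i\|_2\le\rho$ for all $i$ and some probability vector $w^*$ satisfies
$$L^{-1}\|X\|_F^2\le\sum_iw_i^*\langle A_i,X\rangle^2\le L\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le k.$$
If these two inequalities hold for uniform $w^*$, the list satisfies **RIP** at rank $k$ with constant $L$.

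For weights $w_i\ge0$ and an interval $I$ of indices, let $w(I)=\sum_{i\in I}w_i$. Define a seminorm by $\|X\|_I^2=\sum_{i\in I}w_i\langle A_i,X\rangle^2$.

**Definition 2.3 (sRIP).** Let $L,\rho\ge1$. A stream satisfies $(r',L,\rho)$-**sRIP** (streaming RIP) with weights $w_i\in[0,1]$ if, for every interval $I$:

1. Boundedness: $\|A_i\|_2\le\rho$ whenever $w_i>0$.
2. Upper isometry: $\|X\|_I^2\le L\,(w(I)+k)\|X\|_F^2$ whenever $\operatorname{rank}(X)\le k\le r'$.
3. Lower isometry: $\|X\|_I^2\ge L^{-1}(w(I)-r')\|X\|_F^2$ whenever $\operatorname{rank}(X)\le r'$.

The algorithm does not know the weights. Insertions preserve sRIP, since the new measurements can be given weight zero.

### 2.3 Parameters and Oracle Guarantees

Let $\Gamma=\max(16,d\rho L)$ and $B=\exp(\sqrt{\ln\Gamma\ln\ln\Gamma})\ge2$. The recursion has depth $H=\lceil\log_B(2304\rho\sqrt{Lr})\rceil$. Its branching factor $J$ is the least positive integer with $J\ge144B^2\ln((J+1)D)$. Put $\kappa=J/B^2$, so that $2\le\kappa=O(\log\Gamma)$.

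For $0\le\ell\le H$, the spectral bound, test slack and Frobenius bound at level $\ell$ are

$$\alpha_\ell=\frac{B^{H-\ell}}{24\sqrt r},\qquad\gamma_\ell=\frac{\alpha_\ell}{36},\qquad s_\ell=192L\cdot3^\ell .$$

For failure probability $\delta$, the remaining parameters are as follows. We have not optimized constants.

| Parameter | Role |
|---|---|
| $r'=\lceil3\cdot10^{10}L^2r\rceil$ | order of sRIP |
| $\mu=1/(48\sqrt L)$ | smallest residual used |
| $K=r+\lceil(48s_H^2)^2r\rceil$ | rank of the iterates |
| $\Delta=r'J\kappa^H$ | weight read by one oracle run |
| $\zeta=\gamma_H/s_H$ | sketch accuracy |
| $\lambda=\ln(25HTn^2d^2/\delta)$ | confidence parameter |
| $q=\lceil(100\lambda^2/\zeta)^2\rceil$ | vectors per sketch |

These choices give $\alpha_0\ge2\rho/\mu$ and $r'\ge s_0^2/\gamma_H^2$. Since $H=O(\sqrt{\ln\Gamma/\ln\ln\Gamma})$, each of $J$, $3^H$ and $\kappa^H$ is $B^{O(1)}$.

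**Definition 2.4 (Trimmed Matrix).** A matrix $X$ is *$R$-trimmed* if $\operatorname{rank}(X)\le K$ and $\|X-X_{(r)}\|_*\le3\sqrt rR$.

**Definition 2.5 (Correct Oracle Run).** An oracle is started with $R\ge\epsilon$ and an $R$-trimmed $X$. It reads consecutive measurements, and may stop and return a matrix $S$ of rank at most $K$. Let $V=(X^*-X)/R$. The run is *correct* if it satisfies:

1. Progress: if $\|V\|_F\le1$ and the run returns $S$, then $\langle S,V\rangle\ge\frac12$ and $\|S\|_F\le s_H$.
2. Termination: if $\frac16\le\|V\|_F\le1$, the measurements it reads have total weight at most $\Delta$.

## 3 Semi-Random Matrix Sensing in a Stream

Algorithm 1 keeps one estimate for each accuracy $\epsilon_t=2^{-t}R_0$. Step and Trim are defined in Section 4, and Oracle in Section 5.

> **Algorithm 1: StreamingSensing**
>
> 1. Set $X_0,\dots,X_T\leftarrow0$. For each stage $t=1,\dots,T$, start $\mathrm{Oracle}(X_t,6\epsilon_t)$.
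> 2. For each measurement, and for $t=1,\dots,T$ in this order:
>    - *Step.* Give the measurement to the oracle of stage $t$. If it returns $S$, set $X_t\leftarrow\mathrm{Step}(X_t,S,6\epsilon_t)$.
>    - *Reset.* If $\|X_t-X_{t-1}\|_F>2\epsilon_{t-1}$, set $X_t\leftarrow\mathrm{Trim}(X_{t-1},6\epsilon_t)$.
>    - If a step or reset occurred, replace the oracle of stage $t$ by a new run of $\mathrm{Oracle}(X_t,6\epsilon_t)$.
> 3. Return $(X_T)_{(r)}$.

**Theorem 3.1 (Matrix Sensing under sRIP).** *There is $\Lambda=(LB)^{O(1)}$ for which the following holds. Let $\operatorname{rank}(X^*)\le r$, $\|X^*\|_F\le R_0$, $0<\epsilon\le R_0$ and $0<\delta<1$. Suppose the stream satisfies $(r',L,\rho)$-sRIP with total weight at least $\Lambda rT$, and*
$$|b_i-\langle A_i,X^*\rangle|\le\epsilon/(192\sqrt L)\quad\text{for all }i.$$
*With probability at least $1-\delta$, Algorithm 1 outputs $X$ with $\|X-X^*\|_F\le\epsilon$. It stores at most $\Lambda\lambda^4drT$ numbers. For each measurement it uses at most $\Lambda\lambda^4rT$ matrix-vector products and $\Lambda\lambda^8dr^2T$ other operations.*

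The next lemma, proved in Appendix C, supplies the hypothesis. In each part, $r'$ is determined by $r$ and $L$ as in Section 2.3.

**Lemma 3.2 (From RIP to sRIP).**

1. *Let $L=2$. There is $m_0=O(d)$ such that, for $r'm_0\le m\le\operatorname{poly}(d)$, the following holds with high probability over $m$ i.i.d. Gaussian matrices. Every stream containing them as a subsequence satisfies $(r',2,4\sqrt d)$-sRIP with total weight $m/m_0$. The same holds for i.i.d. uniform real Pauli matrices with $m_0=O(d\log^7d)$, if $r\le d/\log^8d$.*
2. *There are $L=O(\log(2r))$ and $m=O(dr\log^2(2r))$ such that the following holds with high probability over $m$ i.i.d. Gaussian matrices. For every list containing them in any order, $p$ passes over the list satisfy $(r',L,4\sqrt d)$-sRIP with total weight $pr'$.*
3. *Making $p$ passes over an $(r',L,\rho)$-wRIP list gives an $(r',L,\rho)$-sRIP stream with total weight $p$.*

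*Proof of Theorems 1.1 and 1.2.* In every case $\Gamma\le\operatorname{poly}(d)$ and $L=O(\log d)$, so $\Lambda=d^{o(1)}$. For Theorem 1.1, use part 1 with $m=m_0\max(r',\lceil\Lambda rT\rceil)$, and note that $192\sqrt2<300$. For Theorem 1.2, use part 2 with $p=\lceil\Lambda T\rceil$ or part 3 with $p=\lceil\Lambda rT\rceil$. Apply Theorem 3.1 with $\delta=1/\operatorname{poly}(d)$, which gives $\lambda=O(\log(nd))$. ∎

The proof of Theorem 3.1 has two parts.

- Section 4 shows that Algorithm 1 succeeds if all oracle runs are correct and the total weight is at least $17s_H^2\Delta T=(LB)^{O(1)}rT$ (Lemma 4.3).
- Section 5 shows that all runs are correct with probability at least $1-\delta$ (Lemmas 5.4 and 5.6), and bounds the resources (Lemma 5.7).

Together these lemmas prove the theorem.

## 4 Algorithm for Halving the Error

Each stage halves the error of the preceding stage using the following operations.

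> **Algorithm 2: Trim and Step**
>
> $\mathrm{Trim}(Y,R)$: Let $Y'$ be the Frobenius projection of $Y$ onto $\{X:\|X-Y_{(r)}\|_*\le3\sqrt rR\}$. Return $Y'_{(K)}$.
>
> $\mathrm{Step}(X,S,R)$: Return $\mathrm{Trim}\big(X+\frac{R}{2s_H^2}S,\ R\big)$.

The projection keeps the top $r$ singular values and soft-thresholds the others. Thus Trim needs one SVD, and its output is always $R$-trimmed. The following lemmas are proved in Appendix A.

**Lemma 4.1 (Trimming).** *Suppose $\|Y-X^*\|_F\le R$. Then*
$$\|\mathrm{Trim}(Y,R)-X^*\|_F\le\|Y-X^*\|_F+R/(16s_H^2),$$
*and the last term can be omitted if $\operatorname{rank}(Y)\le K$. If $Y$ is $R$-trimmed, then $\|Y-X^*\|_*\le6\sqrt rR$.*

**Lemma 4.2 (One Step).** *Suppose $\|X-X^*\|_F\le R$ and a correct run of $\mathrm{Oracle}(X,R)$ returns $S$. Then*
$$\|\mathrm{Step}(X,S,R)-X^*\|_F\le\|X-X^*\|_F-R/(16s_H^2).$$

**Lemma 4.3 (Correctness of Algorithm 1).** *If all oracle runs are correct and the total weight is at least $17s_H^2\Delta T$, the output is within Frobenius distance $\epsilon$ of $X^*$.*

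## 5 Oracle for Filtering the Input

We first introduce the potential and the low-rank correction. All proofs for this section are in Appendix B.

**Definition 5.1 (Potential Function).** Fix $\eta>0$ and matrices $N_1,\dots,N_J\in\mathbb R^{d_1\times d_2}$. For $g\in\mathbb R^D$, define vectors $f_h^j(g)$ by the polynomial identity
$$(I+z\eta\widehat N_j)\cdots(I+z\eta\widehat N_1)\,g=\sum_{h=0}^jz^hf_h^j(g).$$
Set $f^j_h=0$ outside this range, so that

$$f_h^j=f_h^{j-1}+\eta\widehat N_jf_{h-1}^{j-1}.\tag{4}$$

Define
$$W_j(g)=\sum_h\|f^j_h(g)\|_2^2,\qquad Z_j(g)=\sum_hf^j_h(g)\diamond f^j_{h-1}(g),\qquad\Phi_j=\mathbb E_gW_j(g).$$
Here $\mathbb E_g$ averages over a standard Gaussian $g$ with the $N_j$ held fixed. By (3) and Cauchy–Schwarz, $\|Z_j(g)\|_*\le W_j(g)$.

**Lemma 5.2 (The Potential Controls the Sum).** *Let $\beta>0$, $\gamma\ge0$, $p=\ln((J+1)D)$ and $\eta=\beta^{-1}\sqrt{p/J}$. Suppose that $\|N_j\|_2\le\beta$ and $\langle N_j,\mathbb E_gZ_{j-1}(g)\rangle\le\gamma\Phi_{j-1}$ for $j=1,\dots,J$. Then*
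$$\Big\|\frac1J\sum_jN_j\Big\|_2\le2\gamma+2\beta\sqrt{p/J}.$$

**Lemma 5.3 (Correction).** *Given $P$ and $\alpha,s>0$, one SVD yields matrices $C,Q$ of rank at most $\operatorname{rank}(P)$ such that $\|C\|_2\le\alpha$, $\|C\|_F\le2s$, $\|Q\|_*\le\|P\|_*$, and*
$$\langle C,P\rangle=\alpha\|P-Q\|_*+2s\|Q\|_F.$$

When $A_i$ arrives, we estimate its spectral norm by the power method. We draw a uniform unit vector $x$ and set $\nu_i=2\|(A_i^\top A_i)^kx\|_2^{1/(2k)}$, where $k=\lceil2\lambda\rceil$.

> **Algorithm 3: $\mathrm{Oracle}(X,R)$**
>
> Start $\mathrm{Block}(H)$. For each measurement, compute $y_i=(b_i-\langle A_i,X\rangle)/R$. If $|y_i|<\mu$, *skip* it. Otherwise offer $M_i=A_i/y_i$ to $\mathrm{Block}(H)$. When that call returns $(G,S)$, return $S$.
>
> **$\mathrm{Block}(\ell)$**
>
> *Capture rule.* Whenever a matrix $M_i$ is offered, first check whether $\nu_i/|y_i|\le\alpha_\ell$. If so, discard all work of this call and its descendants, and return $(M_i,0)$.
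>
> A call with $\ell=0$ ignores all other offers. A call with $\ell\ge1$ proceeds as follows, using the $\eta$ of Lemma 5.2 for $\beta=2\alpha_{\ell-1}$.
>
> 1. Draw $J$ independent batches of $q$ standard Gaussian vectors in $\mathbb R^D$.
> 2. For rounds $j=1,\dots,J$:
>    - Let $g_1,\dots,g_q$ be batch $j$. Set $\overline W=\operatorname{rms}_aW_{j-1}(g_a)$, $P_a=Z_{j-1}(g_a)/\overline W$ and $P=\frac1q\sum_aP_a$.
>    - Obtain $C_j$ and $Q$ from Lemma 5.3 applied to $(P,\alpha_{\ell-1},s_{\ell-1})$.
>    - Start a child $\mathrm{Block}(\ell-1)$. Offer it each uncaptured $M_i$ that passes both tests below, and *reject* the others.
>      - (T1) $\ |\langle M_i,Q\rangle|\le s_{\ell-1}\|Q\|_F+\gamma_\ell$.
>      - (T2) $\ \zeta\operatorname{rms}_a\langle M_i,P_a\rangle\le\gamma_\ell$.
>    - When the child returns $(G_j,S_j)$, set $N_j=G_j-S_j-C_j$. Update the unused batches by (4).
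> 3. Let $G=\frac1J\sum_jG_j$ and $\overline S=\frac1J\sum_j(S_j+C_j)$. Return $(G,\overline S_{(K)})$.

The dense matrices $G$, $G_j$ and $N_j$ are never formed. Only their products with vectors known in advance are needed, as the proof of Lemma 5.7 explains. The normalization in each round ensures

$$\operatorname{rms}_a\|P_a\|_*\le1,\qquad\|Q\|_*\le\|P\|_*\le1.\tag{5}$$

For the analysis of round $j$, put $\overline P=\mathbb E_gZ_{j-1}(g)/\overline W$.

**Lemma 5.4 (Accuracy of the Sketches).** *With probability at least $1-\delta$, we have $\|A_i\|_2\le\nu_i\le2\|A_i\|_2$ for all $i$, and every round started during Algorithm 1 satisfies*

$$\overline W\le2\Phi_{j-1},\qquad\|P-\overline P\|_F\le\zeta,\qquad|\langle A_i,P-\overline P\rangle|\le\zeta\operatorname{rms}_a\langle A_i,P_a\rangle\ \text{ for all }i.\tag{6}$$

**Lemma 5.5 (Decomposition Guarantee).** *On the event of Lemma 5.4, suppose a call $\mathrm{Block}(\ell)$ returns $(G,S)$. Then $G$ is a convex combination of matrices offered to that call, $\|S\|_F\le s_\ell$, and $\|G-S\|_2\le\alpha_\ell$.*

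**Lemma 5.6 (Correctness of Algorithm 3).** *Under the hypotheses of Theorem 3.1 and on the event of Lemma 5.4, every oracle run is correct.*

**Lemma 5.7 (Memory and Running Time).** *Algorithm 1 can be implemented in one pass within the resource bounds of Theorem 3.1.*

## 6 Conclusion and Future Work

We showed that semi-random matrix sensing with a hidden Gaussian sequence can be solved in one pass, with almost optimal memory and almost optimally many good measurements. The same memory suffices under wRIP with more passes.

The constants and the factor $d^{o(1)}$ are large, and we have not analyzed rounding errors. A stable version with polylogarithmic overhead would be valuable. Our proof also does not cover adversaries who observe the sketches, a single pass over adversarially reordered good measurements, or rank-one designs that fail RIP.

## A Omitted Proofs from Section 4

*Proof of Lemma 4.1.* Since $X^*$ has rank at most $r$, we have $\|Y-Y_{(r)}\|_F\le\|Y-X^*\|_F$. Hence $\|Y_{(r)}-X^*\|_F\le2R$, and
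$$\|Y_{(r)}-X^*\|_*\le2\sqrt{2r}R\le3\sqrt rR.$$
This gives the last claim by the triangle inequality. It also shows that $X^*$ belongs to the convex set onto which we project, so $\|Y'-X^*\|_F\le\|Y-X^*\|_F$.

If $\operatorname{rank}(Y)\le K$, then $Y'_{(K)}=Y'$. In general, the singular values of $Y'$ after the first $r$ sum to at most $3\sqrt rR$. Those after the first $K$ are therefore each at most $3\sqrt rR/(K-r)$. It follows that
$$\|Y'-Y'_{(K)}\|_F\le\frac{3\sqrt rR}{\sqrt{K-r}}\le\frac{R}{16s_H^2}.\qquad∎$$

*Proof of Lemma 4.2.* Let $V=(X^*-X)/R$ and $Y=X+\frac R{2s_H^2}S$. The progress guarantee gives
$$\frac{\|Y-X^*\|_F^2}{R^2}=\|V\|_F^2-\frac{\langle S,V\rangle}{s_H^2}+\frac{\|S\|_F^2}{4s_H^4}\le\|V\|_F^2-\frac1{4s_H^2}.$$
As $\|V\|_F\le1$, this implies $\|Y-X^*\|_F\le\|X-X^*\|_F-R/(8s_H^2)$. Now apply Lemma 4.1. ∎

*Proof of Lemma 4.3.* Time $i$ denotes the moment after measurement $i$ has been processed. The *error* of stage $t$ is $\|X_t-X^*\|_F$. Call stage $t$ *settled at time $i$* if its error is at most $\epsilon_t$ at that time and at all later times. Stage $0$ is settled at time $0$.

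Suppose stage $t-1$ is settled at time $i$. By the reset rule and Lemma 4.1, the error of stage $t$ at time $i$ is at most $3\epsilon_{t-1}=6\epsilon_t$. (If $i=0$, this holds because $X_t=X_{t-1}$.) After time $i$:

- Each step decreases the error by at least $6\epsilon_t/(16s_H^2)$, by Lemma 4.2.
- A reset can occur only if the error exceeds $\epsilon_{t-1}$, by the triangle inequality. It leaves error at most $\epsilon_{t-1}$, by Lemma 4.1 and $\operatorname{rank}(X_{t-1})\le K$.

The error therefore never increases, and there are at most $16s_H^2$ steps and one reset. So at most $16s_H^2+2$ oracle runs of stage $t$ read measurements after time $i$.

While the error exceeds $\epsilon_t$, each of these runs has $\frac16\le\|V\|_F\le1$ and reads weight at most $\Delta$. Thus stage $t$ is settled at the first time $i'$ with $w((i,i'])>(16s_H^2+2)\Delta$. Each weight is at most one, so $w((i,i'])\le17s_H^2\Delta$.

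By induction, stage $T$ is settled by the end of the stream. Then $\|(X_T)_{(r)}-X^*\|_F\le2\epsilon_T\le\epsilon$. ∎

## B Omitted Proofs from Section 5

### B.1 The Potential and the Correction

*Proof of Lemma 5.2.* By (3) and (4),
$$W_j(g)\le(1+\eta^2\beta^2)W_{j-1}(g)+2\eta\langle N_j,Z_{j-1}(g)\rangle.$$
Taking expectations gives $\Phi_j\le(1+\eta^2\beta^2+2\eta\gamma)\Phi_{j-1}$. Since $\Phi_0=D$ and $J\eta^2\beta^2=p$,

$$\ln((J+1)\Phi_J)\le2p+2J\eta\gamma.\tag{7}$$

Write $F(z)=(I+z\eta\widehat N_J)\cdots(I+z\eta\widehat N_1)=\sum_hz^hF_h$. Then $\Phi_J=\sum_h\|F_h\|_F^2$. Let $v$ be a real unit top eigenvector of $\sum_j\widehat N_j$, and consider the entire function
$$\phi(z)=e^{pz^2/2}\,v^\top F(z)v.$$
It satisfies $\phi(0)=1$ and $\phi'(0)=\eta\|\sum_jN_j\|_2$.

We bound $\phi$ on the boundary of the half-disc $\{|z|<1,\ \operatorname{Re}z>0\}$. For real $y$, symmetry of $\widehat N_j$ gives $\|I+\mathrm iy\eta\widehat N_j\|_2^2\le1+y^2\eta^2\beta^2$. Hence $\|F(\mathrm iy)\|_2\le e^{py^2/2}$ and $|\phi(\mathrm iy)|\le1$. For $|z|\le1$, Cauchy–Schwarz gives $\|F(z)\|_2\le\sqrt{(J+1)\Phi_J}$. By (7),
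$$\ln|\phi(z)|\le\tau:=\tfrac32p+J\eta\gamma.$$

The function $u(z)=\frac2\pi\arg\frac{1+\mathrm iz}{1-\mathrm iz}$ is bounded and harmonic on the half-disc. It equals $0$ on the open diameter and $1$ on the open arc. So $\ln|\phi|-\tau u$ is subharmonic and bounded above, and its boundary values are nonpositive except possibly at $\pm\mathrm i$. By the extended maximum principle, which permits finitely many exceptional boundary points, it is nonpositive throughout.

For real $x\in(0,1)$, this says $\ln|\phi(x)|\le\frac4\pi\tau\arctan x$. Dividing by $x$ and letting $x\to0$, we obtain
$$\eta\Big\|\sum_jN_j\Big\|_2\le\frac4\pi\tau\le2p+2J\eta\gamma.$$
Divide by $\eta J$. ∎

*Proof of Lemma 5.3.* Let $P=\sum_{a=1}^k\sigma_ax_ay_a^\top$ be an SVD with all $\sigma_a>0$. If $\alpha\sqrt k\le2s$, take $Q=0$ and $C=\alpha\sum_ax_ay_a^\top$.

Otherwise, by continuity, there is $\theta>0$ with $\sum_a\min(\sigma_a/\theta,1)^2=(2s/\alpha)^2$. Take
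$$Q=\sum_a\min(\sigma_a,\theta)\,x_ay_a^\top,\qquad C=\frac\alpha\theta Q.$$
Then $\|C\|_2\le\alpha$, $\|C\|_F=2s$, $\|Q\|_*\le\|P\|_*$ and $\langle C,Q\rangle=2s\|Q\|_F$. The matrix $C$ has singular value $\alpha$ in every direction with $\sigma_a>\theta$, so $\langle C,P-Q\rangle=\alpha\|P-Q\|_*$. ∎

### B.2 Accuracy and Decomposition

**Lemma B.1.** *Let $\xi$ be a polynomial of degree at most two, let $g,g_1,\dots,g_q$ be independent standard Gaussian vectors, and put $\sigma^2=\mathbb E\xi(g)^2$. With probability at least $1-2e^{-\lambda}$,*
$$\big(\operatorname{rms}_a\xi(g_a)\big)^2\le\tfrac54\sigma^2\quad\text{and}\quad\Big|\frac1q\sum_a\xi(g_a)-\mathbb E\xi(g)\Big|\le\zeta\operatorname{rms}_a\xi(g_a).$$

*Proof.* Gaussian hypercontractivity [Jan97, Chapter 5] states that a polynomial $Y$ of degree at most $k$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{k/2}\|Y\|_{L^2}$ for $p\ge2$. Markov's inequality with $p=\lambda$ then shows that $|Y|\le e\lambda^{k/2}\|Y\|_{L^2}$, except with probability $e^{-\lambda}$.

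First take $Y=\frac1q\sum_a\xi(g_a)^2-\sigma^2$. Since $\|\xi\|_{L^4}\le3\sigma$, we have $\|Y\|_{L^2}\le9\sigma^2/\sqrt q$. Thus $|Y|\le9e\lambda^2\sigma^2/\sqrt q\le\sigma^2/4$. This gives the first claim, and also $\operatorname{rms}_a\xi(g_a)\ge\sigma/2$.

Next take $Y=\frac1q\sum_a\xi(g_a)-\mathbb E\xi(g)$. Then $|Y|\le e\lambda\sigma/\sqrt q\le\zeta\sigma/2$, which gives the second claim. ∎

*Proof of Lemma 5.4.* We always have $\nu_i\le2\|A_i\|_2$. Also $\nu_i\ge\|A_i\|_2$ unless the starting vector has overlap less than $4^{-\lceil2\lambda\rceil}$ with a fixed top right singular vector. This has probability at most $\sqrt d\,4^{-2\lambda}\le e^{-\lambda}$.

Before round $j$ of a call begins, batch $j$ affects only the stored linear images of its own vectors. It affects no test, correction, iterate or stopping time. The execution therefore has the same distribution as one in which the matrices $N_j$ are stored explicitly and each batch is drawn when its round begins.

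In that execution, condition on the history before a round. The functions $W_{j-1}$ and $Z_{j-1}$ are fixed, the entire stream is fixed, and the batch is fresh. Apply Lemma B.1 to the following quadratic polynomials.

- The function $W_{j-1}(g)$. It is a positive semidefinite quadratic form, so its second moment is at most $3\Phi_{j-1}^2$. Hence $\overline W\le2\Phi_{j-1}$.
- Each entry of $Z_{j-1}(g)$. Summing the squared inequalities and using (5) gives $\|P-\overline P\|_F\le\zeta\operatorname{rms}_a\|P_a\|_F\le\zeta$.
- Each function $\langle A_i,Z_{j-1}(g)\rangle$. Dividing by $\overline W$ gives the last part of (6).

Each stage starts $H$ rounds initially and at most $2H$ after each measurement. The total failure probability is at most
$$\big(n+4H(n+1)T(n+d^2+1)\big)e^{-\lambda}\le\delta.\qquad∎$$

*Proof of Lemma 5.5.* We use induction on $\ell$. If the call returns by capturing $M_i$, then $S=0$ and $\|G\|_2\le\nu_i/|y_i|\le\alpha_\ell$. This covers $\ell=0$.

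Otherwise the call completes $J$ rounds. Write $\alpha=\alpha_{\ell-1}$ and $s=s_{\ell-1}$, and fix a round $j$. By induction, $\|G_j-S_j\|_2\le\alpha$ and $\|S_j\|_F\le s$. Hence
$$\|N_j\|_2\le2\alpha,\qquad\|S_j+C_j\|_F\le3s=s_\ell.$$
Also by induction, $G_j$ is a convex combination of matrices that passed this round's tests. Test (T1) gives $\langle G_j,Q\rangle\le s\|Q\|_F+\gamma_\ell$. Therefore
$$\begin{aligned}\langle G_j-S_j,P\rangle&=\langle G_j-S_j,P-Q\rangle+\langle G_j,Q\rangle-\langle S_j,Q\rangle\\&\le\alpha\|P-Q\|_*+2s\|Q\|_F+\gamma_\ell\\&=\langle C_j,P\rangle+\gamma_\ell.\end{aligned}$$
In other words, $\langle N_j,P\rangle\le\gamma_\ell$.

The last inequality in (6) is homogeneous in $A_i$, so it applies to $M_i$. Together with (T2), it gives $|\langle G_j,P-\overline P\rangle|\le\gamma_\ell$. Moreover, $|\langle S_j+C_j,P-\overline P\rangle|\le s_\ell\zeta\le\gamma_\ell$. Thus $\langle N_j,\overline P\rangle\le3\gamma_\ell$, and
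$$\langle N_j,\mathbb E_gZ_{j-1}(g)\rangle\le3\gamma_\ell\overline W\le6\gamma_\ell\Phi_{j-1}.$$

Lemma 5.2 is deterministic, so it applies to the realized sequence $N_1,\dots,N_J$, with $\beta=2B\alpha_\ell$ and $\gamma=6\gamma_\ell$. By the choice of $J$,
$$\|G-\overline S\|_2=\Big\|\frac1J\sum_jN_j\Big\|_2\le12\gamma_\ell+\frac{4B\alpha_\ell}{12B}=\frac23\alpha_\ell.$$
Finally, $\|S\|_F\le\|\overline S\|_F\le s_\ell$ and $\|\overline S-S\|_2\le s_\ell/\sqrt K\le\alpha_H/3$. So $\|G-S\|_2\le\alpha_\ell$. As an average of the $G_j$, the matrix $G$ is a convex combination of offered matrices. ∎

### B.3 Progress and Termination

We extend sRIP to matrices of arbitrary rank by the standard shelling argument, as in [GC23, Appendix C].

**Lemma B.2.** *Let $I$ be an interval and $w=w(I)$. Every matrix $Z$ satisfies*

$$\|Z\|_I^2\le L(w+1)\|Z\|_*^2,\tag{8}$$

$$\|Z\|_I^2\le6L\big(w\|Z\|_F^2+(1+w/r')\|Z\|_*^2\big).\tag{9}$$

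*If $w\ge2r'$, $\|V\|_F\ge\frac16$ and $\|V\|_*\le6\sqrt r$, then*

$$\|V\|_I^2\ge w/(288L).\tag{10}$$

*Proof.* For (8), apply upper isometry with $k=1$ to each term of the SVD, and use the triangle inequality.

For $1\le k\le r'$, split the SVD of $Z$ into consecutive groups $Z^{(1)},Z^{(2)},\dots$ of $k$ terms, in decreasing order of singular values. Each singular value of $Z^{(a+1)}$ is at most $\|Z^{(a)}\|_*/k$. Hence $\sum_{a\ge2}\|Z^{(a)}\|_F\le\|Z\|_*/\sqrt k$, and
$$\|Z\|_I^2\le2L(w+k)\big(\|Z\|_F^2+\|Z\|_*^2/k\big).$$
Take $k=\min(r',\lfloor w\rfloor+1)$. Then $w+k\le2w+1$ and $(w+k)/k\le2+w/r'$. Together with $\|Z\|_F\le\|Z\|_*$, this proves (9).

For (10), split $V$ with $k=r'$. The tail satisfies $\theta:=\sum_{a\ge2}\|V^{(a)}\|_F\le6\sqrt{r/r'}\le1/(36L)$. Apply lower isometry to $V^{(1)}$ and upper isometry to the other groups:
$$\|V\|_I\ge\sqrt{\frac w{2L}}\Big(\frac16-\theta\Big)-\sqrt{\frac{3Lw}2}\,\theta\ge\sqrt{\frac w{2L}}\Big(\frac16-3L\theta\Big)\ge\frac1{12}\sqrt{\frac w{2L}}.\qquad∎$$

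*Proof of Lemma 5.6.* Fix a run with $\|V\|_F\le1$. Lemma 4.1 gives $\|V\|_*\le6\sqrt r$. Put $u_i=\langle A_i,V\rangle$. Since $R\ge\epsilon$, the noise assumption gives $|y_i-u_i|\le\mu/4$.

**Progress.** Every offered matrix has $\langle M_i,V\rangle=u_i/y_i\ge\frac34$. If the run returns, Lemma 5.5 gives $\|S\|_F\le s_H$ and
$$\langle S,V\rangle\ge\langle G,V\rangle-\alpha_H\|V\|_*\ge\tfrac34-\tfrac14=\tfrac12.$$

**Termination.** Suppose also that $\|V\|_F\ge\frac16$. Let $I$ consist of all measurements read by the run except the last, and put $w=w(I)$. We show that $w+1\le\Delta$. This is immediate if $w<2r'$, so assume $w\ge2r'$.

A skipped measurement has $u_i^2\le2\mu^2$. Every other measurement has $u_i^2\le2y_i^2$. Let $I^+$ be the set of unskipped indices in $I$ with positive weight.

For $i\in I^+$ we have $\nu_i/|y_i|\le2\rho/\mu\le\alpha_0$, so $M_i$ is captured if it reaches level $0$. It is not captured at level $H$, since that would end the run. Therefore, in some round at some level $\ell\ge1$, it is either rejected or captured by that round's child. Charge $w_iy_i^2$ to this round.

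Fix a round at level $\ell$, and let $w'$ be the weight of the subinterval of $I$ during which it is active. Its matrices $Q$ and $P_a$ are constant on this subinterval. There are three kinds of charge.

*Rejections by (T1).* These satisfy $y_i^2\le\langle A_i,Q\rangle^2/(s_{\ell-1}^2\|Q\|_F^2+\gamma_\ell^2)$. By (5) and (9), their total charge is at most
$$6L\Big(\frac{w'}{s_{\ell-1}^2}+\frac{1+w'/r'}{\gamma_\ell^2}\Big).$$

*Rejections by (T2).* These satisfy $y_i^2\le(\zeta/\gamma_\ell)^2\frac1q\sum_a\langle A_i,P_a\rangle^2$. We have $\zeta\le1$ and $\zeta/\gamma_\ell\le1/s_{\ell-1}$. By (5) and (8), their total charge is at most
$$\frac{\zeta^2}{\gamma_\ell^2}L(w'+1)\le L\Big(\frac{w'}{s_{\ell-1}^2}+\frac1{\gamma_\ell^2}\Big).$$

*Capture by the child.* This happens at most once, because it ends the round. The matrix was not captured at level $\ell$, so $y_i^2<4\|A_i\|_2^2/\alpha_\ell^2$. Upper isometry on the interval $\{i\}$ with $k=1$ gives $w_i\|A_i\|_2^2\le2L$. The charge is at most $8L/\alpha_\ell^2\le L/\gamma_\ell^2$.

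There are at most $J^{H-\ell+1}$ rounds at level $\ell$, including abandoned ones, and their intervals are disjoint. Summing the charges gives
$$\sum_{i\in I^+}w_iy_i^2\le8L\sum_{\ell=1}^H\Big(\frac w{s_{\ell-1}^2}+\frac w{r'\gamma_\ell^2}+\frac{J^{H-\ell+1}}{\gamma_\ell^2}\Big).$$
All three sums are geometric. In the last one, $J^{H-\ell+1}/\gamma_\ell^2=J\kappa^{H-\ell}/\gamma_H^2$. Using $1/\gamma_H^2\le r'/s_0^2$ and $s_0=192L$, we get
$$\sum_{i\in I^+}w_iy_i^2\le8L\Big(\frac{2w}{s_0^2}+\frac{2w}{r'\gamma_H^2}+\frac{J\kappa^H}{\gamma_H^2}\Big)\le\frac{4w+\Delta}{4608L}.$$
Combining this with (10) and $\mu^2=1/(2304L)$ yields
$$\frac{8w}{2304L}\le\sum_{i\in I}w_iu_i^2\le2\mu^2w+2\sum_{i\in I^+}w_iy_i^2\le\frac{6w+\Delta}{2304L}.$$
Hence $w\le\Delta/2$, and $w+1\le\Delta$. ∎

### B.4 Implementation

*Proof of Lemma 5.7.* When a call starts, it receives a list $U$ of vectors in $\mathbb R^D$. It returns the products $\widehat Gu$ for $u\in U$ in place of $G$. The list given to $\mathrm{Block}(H)$ is empty.

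On a capture, the call computes these products from the current $A_i$. In round $j$, it gives its child the list $U$ together with all vectors $f_h^{j-1}(g)$ from its unused batches. These vectors do not change during the round.

The child's answers on $U$ are added to running sums, which eventually give $\widehat Gu$. Its other answers, together with the factored matrices $S_j$ and $C_j$, give the products with $\widehat N_j$ required by (4). Thus no measurement is needed after it has been processed.

Each level adds at most $qJ^2$ vectors to the list, and each stage has at most $H+1$ active calls. Each $P_a$ has a factorization of width at most $2J$. The matrices $P$, $Q$ and $C_j$ have width at most $2Jq$, and $\overline S$ has width at most $J(K+2Jq)$. So all lists and factors of one stage together contain
$$k=O\big(H^2J^2(q+K)\big)=(LB)^{O(1)}\lambda^4r$$
vectors.

A factored SVD of width at most $k$ takes $O(dk^2)$ operations and $O(dk)$ memory, with the usual convention that a $p\times p$ SVD costs $O(p^3)$. For one measurement and one stage, the norm estimate, residual, tests and capture use $O(k)$ products with $A_i$ or $A_i^\top$. At most $O(H)$ rounds begin or end, and there is at most one step and one reset. These take $O(Hdk^2)$ other operations. Multiplying by the $T$ stages proves the bounds. ∎

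## C Omitted Proofs: From RIP to sRIP

We use two known results.

- [CP11, Theorem 2.3] There are absolute constants $c_1,c_2>0$ such that $p\ge c_1dk$ i.i.d. Gaussian matrices satisfy RIP at rank $k$ with constant $2$, except with probability $O(e^{-c_2p})$.
- [Liu11, Theorem 2.1] Draw $p=ckd\log^6d\le d^2$ matrices independently and uniformly from an orthonormal basis of $\mathbb C^{d\times d}$ whose elements have spectral norm at most $1/\sqrt d$, and multiply them by $d$. For sufficiently large $c$, they satisfy RIP at rank $k$ with constant $2$, except with probability $e^{-\Omega(c)}$.

The real Pauli matrices divided by $d$ form such a basis.

**Lemma C.1.** *Suppose a stream has a subsequence of at least $r'm_0$ matrices of spectral norm at most $\rho$ with the following properties, both with constant $L$.*

1. *For each $k\le r'$, any $km_0$ consecutive members satisfy the upper RIP inequality at rank $k$.*
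2. *Any $r'm_0$ consecutive members satisfy the lower RIP inequality at rank $r'$.*

*Then the stream satisfies $(r',L,\rho)$-sRIP with weight $1/m_0$ on each member of the subsequence and zero elsewhere.*

*Proof.* The members in an interval of weight $w$ are covered by $\lceil w/k\rceil$ groups of $km_0$ consecutive members. For $X$ of rank at most $k$, each group contributes at most $Lk\|X\|_F^2$. This gives upper isometry.

The interval also contains $\lfloor w/r'\rfloor$ disjoint groups of $r'm_0$ consecutive members. For $X$ of rank at most $r'$, each contributes at least $r'\|X\|_F^2/L$. This gives lower isometry. ∎

*Proof of Lemma 3.2.* A Gaussian matrix has spectral norm at most $4\sqrt d$ except with probability $e^{-2d}$, and a real Pauli matrix has spectral norm $\sqrt d$. So boundedness holds with high probability in parts 1 and 2.

**Part 1.** There are at most $mr'\le\operatorname{poly}(d)$ groups to check in Lemma C.1. In the Gaussian case, take $m_0=\lceil\max(1,c_1)d\rceil$. In the Pauli case, take $c$ to be a sufficiently large multiple of $\log d$. The assumption on $r$ then ensures $r'm_0\le d^2$ for large $d$. A union bound proves both claims. The event depends only on the random subsequence, so it covers all insertions simultaneously.

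**Part 2.** Take the same Gaussian $m_0$, and let $m=r'm_0$. In repeated passes, any $m$ consecutive Gaussian members form the whole hidden set, which satisfies RIP at rank $r'$ with high probability. Any $km_0\le m$ consecutive members are distinct. It therefore suffices to prove the upper inequality for every subset $U$ of size $km_0$.

For fixed $U$, let $Y_U$ be the supremum of $(\sum_{i\in U}\langle A_i,X\rangle^2)^{1/2}$ over all $X$ with $\|X\|_F=1$ and rank at most $k$. This set of matrices has Gaussian width at most $2\sqrt{kd}$. Chevet's inequality gives
$$\mathbb EY_U\le\sqrt{km_0}+2\sqrt{kd}\le3\sqrt{km_0}.$$
The function $Y_U$ is $1$-Lipschitz in the Gaussian entries, so
$$\Pr\Big[Y_U>5\sqrt{km_0\ln(er')}\Big]\le(er')^{-2km_0}.$$
There are at most $(er')^{km_0}$ such subsets. Summing over $U$ and $k$, the upper inequalities all hold with constant $25\ln(er')$, except with probability $2e^{-d}$.

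Since $r'=O(L^2r)$, a sufficiently large multiple $L$ of $\ln(2r)$ satisfies $L\ge25\ln(er')$. Lemma C.1 now applies, and each pass has weight $r'$.

**Part 3.** Give every occurrence of $A_i$ its wRIP weight $w_i^*$. Any $n$ consecutive measurements contain each member of the list once. An interval $I$ consists of some number $h$ of such periods and part of another, so $h\le w(I)\le h+1$. For $\operatorname{rank}(X)\le r'$,
$$\frac{w(I)-1}L\|X\|_F^2\le\frac hL\|X\|_F^2\le\|X\|_I^2\le L(h+1)\|X\|_F^2\le L(w(I)+1)\|X\|_F^2.$$
This implies both isometry conditions of Definition 2.3. ∎
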